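# Conjugate Gradient Rates for Every Spectrum in Convex Minimization: a Greedy Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the spectral convergence theory of conjugate gradients to non-quadratic convex functions. Suppose that the curvature of the objective lies between $A$ and $KA$, where $A$ is an arbitrary and unknown positive definite matrix. We prove that $2N$ iterations of the greedy first-order method of Drori and Taylor match, within a factor four, the worst case of $N$ conjugate gradient iterations on quadratics with Hessian between $A$ and $O(K\log^4 (2K))A$. Up to this widening, a single parameter-free method is therefore optimal for every spectrum, whatever its gaps, outliers and multiplicities. When only a set containing the spectrum is prescribed, a fixed-step method attains the same guarantee. Finally, we compute the exact linear rate of the greedy method on smooth strongly convex functions. This proves a conjecture of Drori and Taylor and shows that the method is not exactly optimal for any condition number greater than one.

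## 1 Introduction

Worst-case guarantees for first-order methods usually describe curvature by two numbers, a lower bound $\mu$ and an upper bound $L$. For quadratic objectives a much finer theory is available. The relative error of the conjugate gradient method (CG) after $N$ iterations is at most $\max p(\lambda)^2$, where $\lambda$ ranges over the eigenvalues of the Hessian and $p$ is any polynomial of degree $N$ with $p(0)=1$. CG thus exploits every feature of the spectrum without knowing any of them.

Drori and Taylor [8] studied a nonlinear counterpart of CG, the *greedy first-order method* (GFOM), which minimizes the objective over the span of all past gradients. They proved it exactly optimal for smooth and for Lipschitz convex minimization, and they showed how to turn its guarantees into fixed-step methods. They also put it forward as a candidate for "the best algorithm in the world".

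On quadratics, CG earns such a title by being optimal for every spectrum at once. In this work, we ask whether GFOM keeps this property for non-quadratic functions. The classical proof does not apply, since the iterates are no longer polynomials in a matrix. We show that the property nevertheless survives, up to a widening of the spectrum.

### 1.1 Related works

#### 1.1.1 Links with conjugate gradient methods

The polynomial bound for CG is attained [12], and it essentially describes the oracle complexity of quadratic minimization [17]. Its consequences for outliers and clusters are developed in [2], and its relation to potential theory in [3,6]. The form of our main result is inspired by Greenbaum's theorem [13] that CG in finite precision behaves like exact CG on a slightly widened spectrum.

For non-quadratic functions, spectral estimates are classically local [5]. Inexpensive subspace methods can remain slow even after they reach a region where the objective is quadratic [15]. Our estimates are global and do not require second derivatives.

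#### 1.1.2 Links with spectrum-aware methods

Cyclic step sizes exploit gaps in the spectrum of a quadratic [11]. Liu et al. [16] exploit eigenvalue decay for quadratics, and for functions with Lipschitz Hessian.

The closest work is that of Kelner et al. [14], who minimize a sum of $m$ non-interacting functions on unknown orthogonal subspaces. For fixed $m$, they show that the complexity is the product of the square roots of the component condition numbers, up to factors polylogarithmic in the global condition number. Their method is tuned to the curvature intervals. Our results allow interactions and arbitrary spectra, and GFOM needs no tuning. For well-separated intervals we also determine the logarithmic factors.

#### 1.1.3 Links with exact worst-case analyses

For smooth strongly convex functions with $q=\mu/L$, the optimal linear rate is $(1-\sqrt q)^2$ per iteration [21,9]; see [7] for exact finite-horizon results. Numerical evidence led Drori and Taylor [8, Section 5] to conjecture the rate $1-\sqrt{2q}$ for GFOM. The same leading term appears as an upper bound for a variant of the optimized gradient method [19]. We know of no earlier lower bound separating GFOM from the optimal rate.

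### 1.2 Paper organization and main contributions

Section 2 introduces the function classes and the quadratic benchmark. Section 3 bounds the mass that the search space of GFOM places on each part of the spectrum (Theorem 1), and then derives the main result, the comparison with CG (Theorem 2). Section 4 eliminates the subspace searches (Theorem 3) and works out the cases of outliers and clusters. Section 5 gives the exact rate for smooth strongly convex minimization (Theorem 4). We conclude in Section 6. The longer proofs are in the appendices.

### 1.3 Notations

We minimize a differentiable, strongly convex function $f:\mathbb R^d\to\mathbb R$ with minimizer $x_*$. For iterates $x_k$ we write
$$g_k=f'(x_k),\qquad \Delta_k=f(x_k)-f(x_*),\qquad V_k=\operatorname{span}\{g_0,\dots,g_{k-1}\}.$$
We use $\|x\|_A^2=\langle Ax,x\rangle$ and $\ln^+t=\max\{\ln t,0\}$. The set of real polynomials of degree at most $N$ with $p(0)=1$ is $\mathcal P_N$.

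## 2 Basic definitions

**Definition 1.** Let $0\prec A\preceq B$ be commuting symmetric matrices. The class $\mathcal F_{A,B}$ consists of the differentiable functions satisfying
$$\tfrac12\|y-x\|_A^2\le f(y)-f(x)-\langle f'(x),y-x\rangle\le\tfrac12\|y-x\|_B^2\qquad\text{for all }x,y.\tag{1}$$
We fix an orthonormal basis $u_1,\dots,u_d$ with $Au_j=\mu_ju_j$ and $Bu_j=L_ju_j$, and set $\mu=\min_j\mu_j$.

The choice $A=\mu I$, $B=LI$ gives the usual class $\mathcal F_{\mu,L}$. A function $\sum_i\phi_i(\langle a_i,x\rangle)$ with $1\le\phi_i''\le K$ belongs to $\mathcal F_{A,KA}$ for $A=\sum_ia_ia_i^\top\succ0$. The Hessians of a function in $\mathcal F_{A,B}$ need not commute with $A$ or with each other. By [18, Theorem 2.1.5] and a change of variables, the middle term of (1) is also at least $\frac12\|f'(y)-f'(x)\|_{B^{-1}}^2$.

**Definition 2.** A *span method* generates points $x_k\in x_0+V_k$ by any rule, which may use full knowledge of $f$. It is a *fixed-step method* if $x_k=x_0-\sum_{j<k}h_{k,j}g_j$ for an array $h$ chosen in advance.

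Our benchmark is the worst case of CG over the quadratics whose Hessian has eigenvectors $u_j$ and lies between $A$ and $ZA$.

**Definition 3.** For $Z\ge1$, let
$$\varepsilon_N(A,Z)=\max_{\mu_j\le t_j\le Z\mu_j}\ \min_{p\in\mathcal P_N}\ \max_{1\le j\le d}\ p(t_j)^2 .$$

The outer maximum is attained, because an infimum of continuous functions is upper semicontinuous.

**Proposition 1** (see [12]). *For a quadratic with eigenvalues $t_1,\dots,t_d>0$ and any $N$, there is a starting point $x_0\ne x_*$ from which every span method satisfies*
$$\Delta_N\ge\min_{p\in\mathcal P_N}\max_jp(t_j)^2\,\Delta_0 .$$
*In particular, no span method guarantees a relative error below $\varepsilon_N(A,Z)$ on $\mathcal F_{A,ZA}$.*

*Proof.* A span method yields $\Delta_N/\Delta_0=\sum_j\alpha_jp(t_j)^2$ for some $p\in\mathcal P_N$. The probability vector $\alpha$ can be prescribed through $x_0$. This expression is convex in $p$ and linear in $\alpha$, so the minimax theorem applies. ∎

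We also use the alternation theorem [4, Chapter 3] in the following form.

**Proposition 2.** *Let $T\subset(0,\infty)$ be compact and contain at least $N+1$ points. The problem $\min_{p\in\mathcal P_N}\max_T|p|$ has a positive value $\epsilon$ and a unique solution $p$. There are points $s_0<\dots<s_N$ in $T$ at which $p$ takes the values $\pm\epsilon$ alternately, and $p$ is also the unique solution for the set $\{s_0,\dots,s_N\}$. Consequently $p(t)=\prod_{i=1}^N(1-t/\theta_i)$ with $s_{i-1}<\theta_i<s_i$.*

## 3 Spectral analysis of the greedy first-order method

We study the following method from [8].

> **Greedy first-order method (GFOM)**
>
> Input: $f$, an initial guess $x_0$.
>
> For $k=1,2,\dots$: set $x_k=\operatorname{argmin}\{f(x):x\in x_0+V_k\}$.

The optimality condition is $g_k\perp V_k$, so the gradients are mutually orthogonal.

### 3.1 Estimating the spectral content of the search space

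Fix $f\in\mathcal F_{A,B}$ and $n\ge1$ with $\Delta_{n-1}>0$. Then $\dim V_n=n$. Let $\sigma_j$ be the squared norm of the projection of $u_j$ onto $V_n$, so that
$$0\le\sigma_j\le1,\qquad \sum_j\sigma_j=n .$$
These masses take the place of the roots of the CG polynomial. Define their potential by
$$\Phi(t)=1+\ln\frac{\Delta_0}{\Delta_{n-1}}+\ln^+\frac t\mu+\sum_j\sigma_j\ln^+\frac t{\mu_j}.$$

**Theorem 1.** *For all $0<t\le\lambda$,*
$$\sum_{j:\,L_j\le\lambda}\sigma_j\le 90\sqrt{\lambda/t}\ \Phi(t).\tag{2}$$

The inequality says that mass can accumulate at one scale only in proportion to the potential created at lower scales. We prove it through four lemmas. Write $w_k=\|g_k\|^{-2}$ for $k<n$.

**Lemma 1.** *For $i\le j\le k<n$,*
$$\|x_j-x_k\|_A^2\le2(\Delta_j-\Delta_k),\qquad\|g_j-g_k\|_{B^{-1}}^2\le2(\Delta_j-\Delta_k),\tag{3}$$
$$\langle g_j,x_i-x_k\rangle\ge\Delta_j-\Delta_k.\tag{4}$$
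*Moreover, $\sum_{k<n}w_k\le2\Delta_0/(\mu\Delta_{n-1}^2)$.*

*Proof.* Since $\langle g_k,x_j-x_k\rangle=0$, the middle term of (1) at $(x,y)=(x_k,x_j)$ equals $\Delta_j-\Delta_k$. This gives (3). Since $\langle g_j,x_i-x_j\rangle=0$, convexity gives (4).

In the same way, $\langle g_k,x_0-x_*\rangle\ge\Delta_k$. Bessel's inequality then yields $\sum_kw_k\Delta_k^2\le\|x_0-x_*\|^2\le2\Delta_0/\mu$. ∎

Call an interval of indices $I=\{i,\dots,k\}$ *$\tau$-short* if
$$\tau\,(\Delta_i-\Delta_k)\sum_{j\in I}w_j\le1 .$$
Singletons are short. Let $\nu(\tau)$ be the least number of $\tau$-short intervals that partition $\{0,\dots,n-1\}$. Similar partitions are used to estimate the approximation numbers of Hardy operators [10].

Any interval can be split from the left into maximal $\tau$-short intervals. If these start at $k_0<\dots<k_{M-1}$, then for $0\le r\le M-2$,
$$\tau S_rD_r>1,\qquad\text{where }S_r=\sum_{j=k_r}^{k_{r+1}}w_j,\quad D_r=\Delta_{k_r}-\Delta_{k_{r+1}}.\tag{5}$$

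**Lemma 2.** *If $\tau\le\lambda$, then $\nu(\lambda)\le3\sqrt{\lambda/\tau}\,\nu(\tau)$.*

*Proof.* Split a $\tau$-short interval into $M$ maximal $\lambda$-short intervals. Each index enters at most two of the sums $S_r$, so $\sum_rS_r\cdot\sum_rD_r\le2/\tau$. By (5) and Cauchy–Schwarz,
$$M-1\le\sum_r\sqrt{\lambda S_rD_r}\le\sqrt{2\lambda/\tau}.\qquad∎$$

**Lemma 3.** *We have $\sum_{j:\,L_j\le\lambda}\sigma_j\le3\nu(\lambda)$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{u_j:L_j\le\lambda\}$. Then $\Pi\preceq\lambda B^{-1}$, and the sum to be bounded equals $\sum_{k<n}w_k\|\Pi g_k\|^2$.

For a $\lambda$-short interval $I=\{i,\dots,k\}$, put $S=\sum_Iw_j$ and $\bar g=S^{-1}\sum_Iw_jg_j$. Orthogonality gives $\|\bar g\|^2=1/S$. A weighted mean minimizes the weighted sum of squared distances, so by (3),
$$\begin{aligned}\sum_Iw_j\|\Pi g_j\|^2&=S\|\Pi\bar g\|^2+\sum_Iw_j\|\Pi(g_j-\bar g)\|^2\\&\le1+\sum_Iw_j\|\Pi(g_j-g_k)\|^2\le1+2\lambda S(\Delta_i-\Delta_k)\le3 .\end{aligned}$$
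Summing over an optimal partition proves the claim. ∎

The last lemma rests on a volume argument. An interval that is not short forces a long displacement in a new direction, and such displacements must be supported by directions of low curvature.

**Lemma 4.** *For every $t>0$, $\nu(t/12)\le\frac2{\ln2}\Phi(t)$.*

*Proof.* Put $U=\sum_j\sigma_j\ln^+(t/\mu_j)$, and for $i<k<n$ let
$$\pi(i,k)=\frac{\sum_{j=i}^{k-1}w_j(\Delta_j-\Delta_k)^2}{2(\Delta_i-\Delta_k)} .$$
We first show that indices $i_1<l_1\le i_2<l_2\le\dots<n$ satisfy
$$\sum_r\ln^+\big(t\,\pi(i_r,l_r)\big)\le U.\tag{6}$$

After discarding the terms that vanish, we may replace $\ln^+$ by $\ln$ on the left. Let $v_r=x_{i_r}-x_{l_r}\in V_{l_r}$. The vectors $v_1,\dots,v_{r-1}$ lie in $V_{i_r}$. By (4), the squared distance from $v_r$ to $V_{i_r}$ is at least the numerator of $\pi(i_r,l_r)$. The Gram determinant of the $v_r$ is therefore at least the product of the numerators.

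By Hadamard's inequality and (3), their Gram determinant for the inner product $\langle A\cdot,\cdot\rangle$ is at most the product of the denominators. Let $z_1,z_2,\dots$ be an orthonormal basis of their span that diagonalizes this inner product. Taking the ratio of the two determinants gives
$$\prod_r\langle Az_r,z_r\rangle\le\prod_r\pi(i_r,l_r)^{-1}.$$
Concavity of the logarithm now yields
$$\sum_r\ln\big(t\pi(i_r,l_r)\big)\le\sum_r\ln\frac t{\langle Az_r,z_r\rangle}\le\sum_r\sum_j\langle z_r,u_j\rangle^2\ln\frac t{\mu_j}\le U .$$
The last step uses $z_r\in V_n$. This proves (6).

Next, split $\{0,\dots,n-1\}$ into $M\ge\nu(t/12)$ maximal $(t/12)$-short intervals. We may assume $M\ge3$. For $0\le r\le M-3$ put $\xi_r=D_{r+1}/D_r$. By (5),
$$t\,\pi(k_r,k_{r+2})\ge\frac{tS_rD_{r+1}^2}{2(D_r+D_{r+1})}\ge\frac{6\xi_r^2}{1+\xi_r}.$$
The right-hand side is at least $2\xi_r$ when $\xi_r\ge\frac12$. Hence $\ln^+(t\pi(k_r,k_{r+2}))\ge\ln(2\xi_r)$ in all cases. Applying (6) separately to even and odd $r$ gives
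$$(M-2)\ln2+\ln(D_{M-2}/D_0)\le2U .$$

Finally, $D_0\le\Delta_0$, while (5) and Lemma 1 give $D_{M-2}\ge6\mu\Delta_{n-1}^2/(t\Delta_0)$. Therefore
$$(M-2)\ln2\le2U+2\ln(\Delta_0/\Delta_{n-1})+\ln^+(t/\mu),$$
and the claim follows. ∎

*Proof of Theorem 1.* By Lemmas 3, 2 and 4, the left-hand side of (2) is at most $9\sqrt{12\lambda/t}\cdot\frac2{\ln2}\Phi(t)$. The constant $18\sqrt{12}/\ln2$ is less than $90$. ∎

### 3.2 Comparison with conjugate gradients

We can now state the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $A\succ0$, $K\ge1$ and $Z=CK(1+\ln K)^4$. For every $f\in\mathcal F_{A,KA}$, every $x_0$ and every $N\ge1$, the iterates of GFOM satisfy*
$$\Delta_{2N}\le4\,\varepsilon_N(A,Z)\,\Delta_0 .$$

By Proposition 1, no span method guarantees less than $\varepsilon_N(A,Z)$ in $N$ iterations on $\mathcal F_{A,ZA}$. This holds even for a method that knows the objective and is only tested on quadratics. Thus, up to a factor two in the iteration count, a factor four in the error and the passage from $K$ to $Z$, GFOM is optimal for all $A$ simultaneously. In the same sense, the class is no harder than its quadratic members.

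The proof, given in Appendix A, compares (2) with the following reverse inequalities for polynomials.

**Lemma 5.** *Let $p(t)=\prod_{i=1}^N(1-t/\theta_i)$ with $\theta_i>0$, and let $0<\epsilon\le1$. For $t>0$ define*
$$W(t)=\ln\frac{p(-t)}\epsilon,\qquad R(t)=\sum_i\frac t{t+\theta_i}\le N .$$

1. *If $b\le b'$, then $W(b')\ge\big(1+\ln(b'/b)\big)R(b)$.*
2. *If $b\ge3a>0$ and $|p|\le\epsilon$ on $[a,b]$, then $W(a)\le12\sqrt{a/b}\,R(b)$.*

*Proof.* We have $W(b)\ge R(b)$, and $tW'(t)=R(t)$ is increasing. Integration gives the first claim.

For the second claim, the map $\zeta(z)=\sqrt{(z-b)/(z-a)}$ sends the complement of $[a,b]$ in the Riemann sphere conformally onto the right half-plane, with $\zeta(\infty)=1$. Put $\zeta_i=\zeta(\theta_i)\in(0,1)$ if $\theta_i>b$, and $\zeta_i=0$ otherwise. Then
$$1-\zeta_i\le1-\zeta_i^2\le\min\{1,b/\theta_i\}\le\frac{2b}{b+\theta_i}.$$
The function
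$$F(z)=p(z)\prod_{i=1}^N\frac{\zeta(z)-1}{\zeta(z)+1}\cdot\frac{\zeta(z)+\zeta_i}{\zeta(z)-\zeta_i}$$
is holomorphic off $[a,b]$, including at infinity, and its modulus tends to $|p|$ on $[a,b]$. By the maximum principle, $|F(-a)|\le\epsilon$.

Let $\xi=\zeta(-a)=\sqrt{(a+b)/(2a)}\ge\sqrt2$ and $\psi(y)=\ln\frac{\xi+y}{\xi-y}$. The last inequality reads $W(a)\le\sum_i(\psi(1)-\psi(\zeta_i))$. On $[0,1]$,
$$\psi'\le\frac{2\xi}{\xi^2-1}\le\frac4\xi\le4\sqrt{2a/b}.$$
Hence $W(a)\le8\sqrt2\sqrt{a/b}\,R(b)$. ∎

## 4 Elimination of the subspace searches

The elimination procedure of [8] starts from a semidefinite relaxation that discards the constraint $x_k\in x_0+V_k$. Lemma 4 depends on this constraint, so we use a different argument.

Call a class $\mathcal F$ *closed under orthogonal sums* if, for all $f_1,\dots,f_m\in\mathcal F$ and $\alpha_1,\dots,\alpha_m>0$, it contains
$$(z_1,\dots,z_m)\mapsto\sum_i\alpha_if_i(z_i/\sqrt{\alpha_i}).\tag{7}$$
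If $f_i\in\mathcal F_{A_i,B_i}$, this function satisfies (1) with $\bigoplus_iA_i$ and $\bigoplus_iB_i$.

**Theorem 3.** *Let $\mathcal F$ be a class of differentiable $\mu$-strongly convex functions, $\mu>0$, that is closed under orthogonal sums and contains a quadratic with at least $N+1$ distinct eigenvalues. Suppose GFOM satisfies $\Delta_N\le\rho\Delta_0$ on $\mathcal F$. Then, for every $\rho'>\rho$, some fixed-step method satisfies $\Delta_N\le\rho'\Delta_0$ on $\mathcal F$.*

The proof is in Appendix B. It applies the game-theoretic principle, associated with Ky Fan's inequality, that continuous decision rules do not improve a conservative value when the payoff is concave in the opponent's strategy [1].

**Corollary 1.** *Let $\Sigma\subset(0,\infty)$ be nonempty and compact, let $K>1$, and let $Z$ be as in Theorem 2. Put $\Sigma^+=\{z\lambda:\lambda\in\Sigma,\ 1\le z\le Z\}$. For every $N\ge1$ there is a fixed-step method such that*
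$$\Delta_{2N}\le5\min_{p\in\mathcal P_N}\max_{t\in\Sigma^+}p(t)^2\,\Delta_0$$
*for all $f\in\mathcal F_{A,KA}$, in any dimension, whenever the spectrum of $A$ lies in $\Sigma$.*

*Proof.* The union of these classes satisfies the hypotheses of Theorem 3. For each such $A$, $\varepsilon_N(A,Z)$ is at most the displayed min-max value, which is positive. Apply Theorems 2 and 3. ∎

### 4.1 Example: outlying curvatures

Theorem 1 directly gives a nonlinear version of the estimates in [2].

**Corollary 2.** *Let $f\in\mathcal F_{A,B}$ and $0<t\le\lambda$. If GFOM has $\Delta_N>0$, then*
$$N<\#\{j:L_j>\lambda\}+90\sqrt{\lambda/t}\,\Big(1+\ln\frac{\Delta_0}{\Delta_N}+2\sum_j\ln^+\frac t{\mu_j}\Big).$$

*Proof.* Take $n=N+1$ in (2), and use $\sigma_j\le1$ and $\sum_j\sigma_j=n$. ∎

A direction of large curvature therefore adds one iteration to the bound. A direction of small curvature enters only through the logarithm of that curvature.

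### 4.2 Example: clustered curvatures

Fix $0<a_1<b_1<a_2<\dots<a_m<b_m$. Let $\mathcal F$ be the union, over all dimensions, of the classes $\mathcal F_{A,B}$ for which each interval $[\mu_j,L_j]$ lies in one of the intervals $[a_r,b_r]$. This class contains the multiscale problems of [14] with disjoint curvature intervals. Define
$$T_+=91^m\prod_{r\le m}\sqrt{\frac{b_r}{a_r}}\prod_{r<m}\Big(1+\ln\frac{a_{r+1}}{a_r}\Big),\qquad T_-=12^{-m}\prod_{r\le m}\sqrt{\frac{b_r}{a_r}}\prod_{r<m}\Big(1+\ln\frac{a_{r+1}}{b_r}\Big).$$

**Corollary 3.** *Let $N\ge1$.*

1. *GFOM satisfies $\Delta_N\le e^{1-(N+1)/T_+}\Delta_0$ on $\mathcal F$, and some fixed-step method satisfies $\Delta_N\le e^{1-N/T_+}\Delta_0$ on $\mathcal F$.*
2. *If $b_r\ge3a_r$ for all $r$, there is a quadratic instance in $\mathcal F$ on which every span method has $\Delta_N\ge e^{-2N/T_-}\Delta_0>0$.*

*Proof.* For the first claim, assume $\Delta_N>0$ and take $n=N+1$. Then $\Phi(a_1)=1+\ln(\Delta_0/\Delta_N)$. If $\mu_j<a_{r+1}$, then $L_j\le b_r$. Since $\Phi\ge1$, inequality (2) gives
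$$\Phi(a_{r+1})\le\Phi(a_r)+\Big(1+\sum_{L_j\le b_r}\sigma_j\Big)\ln\frac{a_{r+1}}{a_r}\le91\sqrt{\frac{b_r}{a_r}}\Big(1+\ln\frac{a_{r+1}}{a_r}\Big)\Phi(a_r).$$
Also $n\le90\sqrt{b_m/a_m}\,\Phi(a_m)$. Hence $n\le T_+\Phi(a_1)$, which is the bound for GFOM. Theorem 3 supplies the fixed-step method.

For the second claim, apply Proposition 2 to $\bigcup_r[a_r,b_r]$. Lemma 5 gives
$$W(a_r)\le12\sqrt{a_r/b_r}\,R(b_r),\qquad R(b_r)\le\frac{W(a_{r+1})}{1+\ln(a_{r+1}/b_r)},\qquad R(b_m)\le N .$$
Thus $\ln(1/\epsilon)\le W(a_1)\le N/T_-$. Apply Proposition 1 with eigenvalues $s_0,\dots,s_N$. ∎

When the gaps are at least as wide as the clusters, meaning $a_{r+1}/b_r\ge b_r/a_r$, the ratio $T_+/T_-$ is at most $c^m$ for an absolute constant $c$. The complexity is then determined up to a factor that depends only on $m$.

## 5 Exact rate for smooth strongly convex minimization

Theorem 2 leaves room for constant factors. We now show that GFOM does lose a constant factor, already on $\mathcal F_{\mu,L}$.

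Let $q=\mu/L\in(0,1)$. The function
$$\chi(s)=\frac{s^2-q}{1-s}\cdot\frac{s^2-q}{(1+s)^2}$$
increases from $0$ to $\infty$ on $[\sqrt q,1)$, since both factors are nonnegative and increasing. Let $s$ solve $\chi(s)=2q$. Equivalently,
$$(s^2-q)^2=2q\rho(1+s),\qquad\text{where }\rho=1-s^2.\tag{8}$$

**Theorem 4.** *For every $f\in\mathcal F_{\mu,L}$ and $N\ge1$, GFOM satisfies*
$$\Delta_N\le\frac2{1-s}\,\rho^{N-1}\Delta_0 .$$
*Conversely, for every $N$ there is an instance in dimension $N+1$ on which $\Delta_k=\rho^k\Delta_0>0$ for all $k\le N$.*

The proof is in Appendix C.

**Corollary 4.** *The exact rate $\rho$ satisfies $\rho>(1-\sqrt q)^2$ for all $q\in(0,1)$, and $\rho\le1-\sqrt{2q}$ for $q\le\frac14$. As $q\to0$,*
$$\rho=1-\sqrt{2q}-\tfrac12(2q)^{3/4}+O(q).$$

*Proof.* At $y^2=2\sqrt q-q$ we have $\chi(y)=4q/(1+y)>2q$, so $s<y$. At $y^2=\sqrt{2q}<1$, the inequality $\chi(y)\le2q$ is equivalent to $y^2+y^3/4\le1$, which holds for $q\le\frac14$. Finally, (8) gives $s^2=q+\sqrt{2q}\,(1+s/2+O(s^2))$, and the expansion follows. ∎

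This proves the conjecture of [8] on GFOM for $L/\mu\ge4$, and shows that its constant $\sqrt2$ is sharp. For small $q$, GFOM needs asymptotically $\sqrt2$ times as many iterations as the triple momentum method [21] in the worst case.

**Remark 1.** For $A=\mu I$, Chebyshev polynomials give $\varepsilon_N(A,Z)\le4\big(\frac{\sqrt Z-1}{\sqrt Z+1}\big)^{2N}$ in every dimension. By Theorem 4, the conclusion of Theorem 2 therefore requires $Z\ge(2-o(1))K$ as $K\to\infty$. Some widening is unavoidable.

## 6 Conclusion

The greedy first-order method inherits the spectral adaptivity of conjugate gradients on every convex function whose curvature is comparable to a fixed matrix. When multiplicities are unrestricted, the guarantee can be transferred to a fixed-step method. On smooth strongly convex functions, the greedy method misses exact optimality by an explicit margin.

Several limitations remain. GFOM is a conceptual method, and Theorem 3 proves the existence of fixed steps without giving an efficient way to compute them. The constant in Theorem 2 is very large, and we do not know whether the factor $(1+\ln K)^4$ can be removed. We have also not addressed the second conjecture of [8, Section 5], which concerns the rate of their numerically constructed fixed-step method.

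## Appendix A. Proof of Theorem 2

Put $\ell=\log_2(2Z)$. Since $\ell=O(\ln C+\ln K)$, we can choose the absolute constant $C\ge3$ so large that
$$2\cdot10^4\,\ell^2\sqrt{K/Z}\le1\qquad\text{for all }K\ge1.\tag{9}$$
Let $\epsilon=\varepsilon_N(A,Z)^{1/2}$. GFOM is monotone, so the claim is trivial if $\epsilon>\frac12$. Assume that $\epsilon\le\frac12$ and, for contradiction, that $\Delta_{2N}>\epsilon^2\Delta_0$.

We use Theorem 1 with $n=2N+1$ and $L_j=K\mu_j$. In particular $d\ge2N+1$. Since $Z>1$, the points $t_j$ in Definition 3 can be chosen distinct, so $\epsilon>0$.

**Step 1: an extremal polynomial.** Take a maximizer $(t_j)$ in Definition 3. Let $p$, $s_i$ and $\theta_i$ be given by Proposition 2 for this set of points, and define $W,R$ as in Lemma 5.

Consider the injective assignments $i\mapsto j(i)$ with $s_i\in[\mu_{j(i)},Z\mu_{j(i)}]$ for $i=0,\dots,N$. At least one exists. Choose one that maximizes $\sum_i\mu_{j(i)}$. Call the indices $j(i)$ *used* and all others *free*. Every free index $j$ has two properties.

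(a) *We have $|p|\le\epsilon$ on $[\mu_j,Z\mu_j]$.* Otherwise, put $t_j$ at a point of this interval where $|p|>\epsilon$, and put $t_{j(i)}=s_i$. The only polynomial in $\mathcal P_N$ bounded by $\epsilon$ at all $s_i$ is $p$. The resulting min-max value would exceed $\epsilon$, contradicting maximality.

(b) *If $\mu_{j(i)}<\mu_j$, then $s_i<\mu_j$.* Otherwise $s_i\in[\mu_j,Z\mu_j]$, and assigning $i$ to $j$ would increase the sum.

**Step 2: the potential of the used indices.** Let
$$\Psi(t)=\sum_{j\text{ free}}\sigma_j\ln^+(t/\mu_j).$$
We claim that if $a=\mu_j$ for a free index $j$, then
$$\Phi(a)\le\Psi(a)+(4+3\ell)W(a).\tag{10}$$
Note that $W(a)\ge\ln(1/\epsilon)\ge\ln2$. The first two terms of $\Phi(a)$ therefore sum to at most $4W(a)$.

Consider next the used indices with $i\ge1$ and $\mu_{j(i)}<a$. By (b), $\theta_i<s_i<a$. Since $\mu_{j(i)}\ge s_i/Z$,
$$\ln\frac a{\mu_{j(i)}}\le\ln Z+\ln\frac a{\theta_i}\le\ell\ln\Big(1+\frac a{\theta_i}\Big).$$
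As $\sigma_j\le1$, these indices contribute at most $\ell\ln p(-a)\le\ell W(a)$.

Two terms remain, namely $\ln^+(a/\mu)$ and the contribution of $j(0)$. Each is at most $\ln(a/\mu)$. An index with $\mu_j=\mu$ is either used or free, so there is $t^\circ\le Z\mu$ with $t^\circ>0$ and $|p(t^\circ)|\le\frac12$. This forces $t^\circ\sum_i\theta_i^{-1}\ge\frac12$, since otherwise $p(t^\circ)\ge1-t^\circ\sum_i\theta_i^{-1}>\frac12$. Hence
$$p(-a)\ge a\sum_i\theta_i^{-1}\ge\frac a{2Z\mu},$$
and $\ln(a/\mu)\le\ln Z+W(a)\le\ell W(a)$. This proves (10).

**Step 3: induction over the free indices.** Sort the free values $\mu_j$, and start a new group whenever the ratio of consecutive values exceeds $Z$. Let $a_r$ and $b_r$ be the smallest and largest values in group $r$, for $r=1,\dots,m$. Then $a_{r+1}>Zb_r$, and (a) gives $|p|\le\epsilon$ on $[a_r,Zb_r]$.

We prove by induction that $\Psi(a_r)\le W(a_r)$. This is clear for $r=1$, since $\Psi(a_1)=0$. If it holds for $r$, then (10) gives $\Phi(a_r)\le8\ell W(a_r)$. By the second part of Lemma 5,
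$$\sqrt{Kb_r/a_r}\ \Phi(a_r)\le96\,\ell\sqrt{K/Z}\ R(Zb_r).\tag{11}$$

Suppose $r<m$ and $a_r\le t<a_{r+1}$. A free index with $\mu_j\le t$ has $L_j\le K\min\{t,b_r\}$. By Theorem 1, the total mass of these indices is at most $90\sqrt{K\min\{t,b_r\}/a_r}\,\Phi(a_r)$. This mass equals $t\Psi'(t)$ for almost every $t$. Integrating, and using $\Psi(a_r)\le\Phi(a_r)$, we get
$$\Psi(a_{r+1})\le91\sqrt{\frac{Kb_r}{a_r}}\Big(2+\ln\frac{a_{r+1}}{b_r}\Big)\Phi(a_r).$$
Moreover,
$$2+\ln\frac{a_{r+1}}{b_r}\le2\ell\Big(1+\ln\frac{a_{r+1}}{Zb_r}\Big).$$
Combining these two bounds with (11), the first part of Lemma 5 and (9) gives
$$\Psi(a_{r+1})\le91\cdot192\,\ell^2\sqrt{K/Z}\ W(a_{r+1})\le W(a_{r+1}).$$
The induction is complete, so (11) holds for all $r\le m$.

**Step 4: counting dimensions.** By Theorem 1, (11) and (9),
$$\sum_{j\text{ free}}\sigma_j\le90\sqrt{Kb_m/a_m}\ \Phi(a_m)\le\tfrac12R(Zb_m)\le\tfrac N2 .$$
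The used indices have total mass at most $N+1$. Hence $2N+1=\sum_j\sigma_j\le\frac32N+1$, which is impossible for $N\ge1$. ∎

## Appendix B. Proof of Theorem 3

An instance $P$ is a pair $(f,x_0)$ with $f\in\mathcal F$. By (7) with $m=1$, we may rescale instances so that $\Delta_0=1$. Write $\Delta_N(P,h)$ for the error of the fixed-step method $h$. It is continuous in $h$.

Start the function (7) at $(\sqrt{\alpha_i}\,x_0^{(i)})_i$, where $x_0^{(i)}$ is the starting point of the $i$th instance. Every fixed-step method then acts separately on the components. The errors $\Delta_k$ and the inner products $\langle g_j,g_k\rangle$ are the $\alpha$-weighted sums of those of the components. Components of weight zero are omitted.

Choose $\eta\in(0,1)$ with $(1-\eta)\rho'\ge\rho$. By Propositions 1 and 2, there are a quadratic instance $P_0$ and $\delta>0$ such that $\Delta_N(P_0,h)\ge\delta$ for all $h$.

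Consider any sum whose weights add up to one and in which $P_0$ has weight $\eta$. A run of GFOM on this instance coincides with the run of some array $h$. Hence $\Delta_j\ge\Delta_N\ge\eta\delta$ and $\|g_j\|^2\ge2\mu\eta\delta$ for $j\le N$. Also $\|x_k-x_0\|\le2\sqrt{2/\mu}$. Since the gradients are orthogonal and nonzero, $h$ is unique and lies in the compact box
$$\mathcal H=\big\{h:\ |h_{k,j}|\le2/(\mu\sqrt{\eta\delta})\big\}.$$

Suppose that no fixed-step method guarantees $\rho'$. By compactness, there are instances $P_1,\dots,P_m$ with $\max_i\Delta_N(P_i,h)>\rho'$ for all $h\in\mathcal H$. Define a continuous map from $\mathcal H$ to the simplex by letting $\alpha_i(h)$ be proportional to $\max\{\Delta_N(P_i,h)-\rho',0\}$.

For $\alpha$ in the simplex, let $P^\alpha$ be the sum of $P_0,P_1,\dots,P_m$ with weights $\eta,(1-\eta)\alpha_1,\dots,(1-\eta)\alpha_m$. Let $h(\alpha)\in\mathcal H$ be the array of GFOM on $P^\alpha$. It is the unique solution of
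$$\langle g_j,g_k\rangle=0,\qquad0\le j<k\le N,$$
because these equations characterize the successive subspace minimizers. The equations are jointly continuous in $(\alpha,h)$. Thus $\alpha\mapsto h(\alpha)$ has a closed graph and takes values in a compact set, so it is continuous.

Brouwer's theorem gives a point with $\alpha=\alpha(h(\alpha))$. At this point, the error of GFOM on $P^\alpha$ is at least
$$(1-\eta)\sum_{i=1}^m\alpha_i\Delta_N(P_i,h(\alpha))>(1-\eta)\rho'\ge\rho .$$
This contradicts the hypothesis. ∎

## Appendix C. Proof of Theorem 4

Normalize $L=1$, $x_*=0$ and $f(x_*)=0$. Put
$$\beta=\frac q{1-q},\qquad y_k=x_k-g_k,\qquad\phi_k=\Delta_k-\tfrac12\|g_k\|^2,$$
with $y_*=g_*=0$ and $\phi_*=0$. The interpolation theorem [20, Theorem 4] states that a finite set of data comes from a function in $\mathcal F_{q,1}$ if and only if, for all pairs of indices,
$$Q_{i,j}:=\phi_i-\phi_j-\langle g_j,y_i-y_j\rangle-\tfrac\beta2\|y_i-y_j\|^2\ge0 .$$

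**Upper bound.** We may assume $\Delta_N>0$. Let $z_k$ be the projection of $y_k$ onto $V_{k+1}$, and let $r_k=\|y_k-z_k\|^2$. Define
$$E_k=\phi_k+\tfrac\beta2\big(r_k-s\|z_k\|^2\big).$$

Fix $1\le k<N$. Write $\gamma=\|g_k\|$ and $z_k=z'+Yg_k/\gamma$ with $z'\in V_k$. Since $x_k-y_{k-1}\in V_k$, we have $r_{k-1}=r_k+(Y+\gamma)^2$ and
$$\begin{aligned}Q_{k-1,k}&=\phi_{k-1}-\phi_k-\gamma^2-\tfrac\beta2\big(\gamma^2+\|z_{k-1}-z'\|^2\big),\\Q_{*,k}&=-\phi_k+\gamma Y-\tfrac\beta2\big(\|z'\|^2+Y^2+r_k\big).\end{aligned}$$
Using $\rho=(1-s)(1+s)$ and expanding, we obtain
$$\begin{aligned}\rho E_{k-1}-E_k={}&\rho Q_{k-1,k}+s^2Q_{*,k}+\tfrac\beta2(1+s)\|z'-(1-s)z_{k-1}\|^2\\&+\frac{\rho\gamma^2-(s^2-q)\gamma Y+\frac q2(1+s)Y^2}{1-q}.\end{aligned}$$
By (8), the last numerator is a perfect square. Hence $E_k\le\rho E_{k-1}$.

The inequality $Q_{k,*}\ge0$ reads $\frac\beta2\|y_k\|^2\le\phi_k$, so $(1-s)\phi_k\le E_k\le2\phi_k$. Since $y_{N-1}\in x_0+V_N$, smoothness gives $\Delta_N\le f(y_{N-1})\le\phi_{N-1}$. Together with $\phi_0\le\Delta_0$, this proves the upper bound.

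**Lower bound.** Put $t=1-s$ and $\gamma=(s^2-q)/(2\rho)$. By (8),
$$\rho(1+2\gamma)=1-q,\qquad\gamma^2=\frac q{2t}.\tag{12}$$
Let $Y_l=t^l$ for $l\ge0$ and $Y_l=1+\gamma$ for $l<0$. In $\ell_2(\mathbb Z)$, with standard basis $(e_j)$, define for $k\ge0$
$$g_k=\gamma\rho^{k/2}e_k,\qquad y_k=\sum_{j\in\mathbb Z}\rho^{j/2}Y_{k-j}e_j,\qquad\phi_k=\rho^k\Big(\gamma-\tfrac\beta2\|y_0\|^2\Big).$$
The series converge because $t^2<\rho<1$. Summing geometric series gives, for $n\ge1$,
$$\|y_0\|^2=\frac{\rho(1+\gamma)^2}{s^2}+\frac{1+s}{2s},\qquad\langle y_0,y_n\rangle=\rho^n\|y_0\|^2+\frac{1+s}{2s}(1+2\gamma)(\rho^n-t^n).$$
Since $\|y_n\|^2=\rho^n\|y_0\|^2$, it follows from (12) that
$$\tfrac\beta2\|y_0-y_n\|^2=\tfrac\beta2(1-\rho^n)\|y_0\|^2-\frac{\gamma^2}s(\rho^n-t^n).$$

From (12), and from (8) with the identity $s^2(1-q)=(s^2-q)+q\rho$, we also get
$$2s^2\|y_0\|^2=s^2+s+2-q+qs,\qquad\frac{2s^2\gamma}\beta=s^2+2s+2-q .$$
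Subtracting gives $\gamma-\beta\|y_0\|^2=q/(2s)=t\gamma^2/s$. Substitution now yields
$$Q_{*,0}=0,\qquad Q_{0,*}=\frac q{2s},\qquad Q_{0,n}=\frac{\gamma^2}s(t-t^n),\qquad Q_{n,0}=\Big(\gamma+\frac{\gamma^2}s\Big)(\rho^n-t^n).$$
All four quantities are nonnegative. Shifting the indices by $k$ multiplies them by $\rho^k$, so every interpolation inequality holds.

Finally, project the data with indices $0,\dots,N$ onto $\operatorname{span}\{e_0,\dots,e_N\}$. This preserves the inner products with the gradients and does not increase distances. The projected data are therefore interpolated by some $f\in\mathcal F_{q,1}$ on $\mathbb R^{N+1}$, with minimizer $0$.

For $j\ge k$, the $j$th coordinate of $x_k=y_k+g_k$ is $(1+\gamma)\rho^{j/2}$, the same as that of $x_0$. Hence $x_k\in x_0+V_k$. Since also $g_k\perp V_k$, the points $x_k$ are the iterates of GFOM. Their errors are $\Delta_k=\rho^k(\phi_0+\gamma^2/2)>0$. ∎
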